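\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\title{A short proof of finite-time stabilization by impulse control\\ for degenerate singular parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Zouhair, El Guermai and Ouelddris. For $0\le\alpha<2$ and a sub-critical or critical potential, the equation $\partial_ty=(x^\alpha y_x)_x+\mu x^{-\beta}y$ on $(0,1)$ can be stabilized in any time $T$, with decay $e^{-c/(T-t)}$, by a sequence of feedback impulses supported in $(0,a)$. The proof uses one linear ordinary differential equation, Hadamard's three lines theorem and an explicit feedback. It needs no Carleman estimate and no eigenvalue asymptotics.
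\end{abstract}

\section{Introduction}

Let $T>0$ and $b>1$, and put
\[
t_k=T(1-b^{-k}),\qquad \tau_k=\tfrac12(t_k+t_{k+1}),\qquad k\ge0 .
\]
This note concerns the impulse controlled system
\begin{equation}\label{sys}
\begin{cases}
\partial_ty-(x^\alpha y_x)_x-\mu x^{-\beta}y=0, & x\in(0,1),\ t\in(0,T)\setminus\{\tau_k:k\ge0\},\\
y(\tau_k)=y(\tau_k^-)+\one_\omega\,\cL_k\big(y(t_k)\big), & k\ge0,\\
y(0)=y_0\in L^2(0,1).
\end{cases}
\end{equation}
The boundary conditions are $y(1,t)=0$, together with $y(0,t)=0$ if $0\le\alpha<1$ and $(x^\alpha y_x)(0,t)=0$ if $1\le\alpha<2$. The feedbacks $\cL_k:L^2(0,1)\to L^2(\omega)$ are bounded linear operators, and the control region is
\begin{equation}\label{omega}
\omega=(0,a),\qquad 0<a<1 .
\end{equation}
We write $\|\cdot\|$ and $\|\cdot\|_\omega$ for the norms of $L^2(0,1)$ and $L^2(\omega)$.

Coron and Nguyen \cite{CN} stabilized one-dimensional heat equations in finite time by backstepping. Phung, Wang and Xu \cite{PWX} studied rapid stabilization by impulses. For $\mu=0$, Buffe and Phung \cite{BP} obtained finite-time stabilization by impulses, on any nonempty open set, from a spectral inequality proved with a Carleman estimate. The exponent in that inequality was made optimal in \cite{BPS}. Liu and Wu \cite{LW} treat degenerate operators in higher dimensions with bounded potentials, also through a Carleman estimate.

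The singular system \eqref{sys} was stabilized by Zouhair, El Guermai and Ouelddris \cite{ZEO}. Their proof starts from an observation estimate at one time, which was established in \cite{MMOS} by logarithmic convexity and a Carleman commutator method. This estimate provides an approximate control for each low eigenfunction, and the controls are then summed with the help of eigenvalue asymptotics. Our aim is to replace this whole chain, including the input from \cite{MMOS}, by a direct argument.

We keep the hypotheses of \cite{ZEO} on the operator $Au=(x^\alpha u_x)_x+\mu x^{-\beta}u$. With $\mu(\alpha)=(1-\alpha)^2/4$, they are as follows.
\begin{itemize}
\item Sub-critical potentials:
\begin{equation}\label{sub}
\begin{aligned}
&\alpha\in[0,2),\quad 0<\beta<2-\alpha,\quad \mu\in\mathbb R,\qquad\text{or}\\
&\alpha\in[0,2)\setminus\{1\},\quad \beta=2-\alpha,\quad \mu<\mu(\alpha).
\end{aligned}
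\end{equation}
\item Critical potentials:
\begin{equation}\label{crit}
\alpha\in[0,2)\setminus\{1\},\quad \beta=2-\alpha,\quad \mu=\mu(\alpha).
\end{equation}
\end{itemize}

\begin{definition}
System \eqref{sys} is \emph{finite-time stabilizable} in time $T$ if the $\cL_k$ can be chosen so that every solution tends to $0$ in $L^2(0,1)$ as $t\to T^-$.
\end{definition}

The following statement contains the main theorem of \cite{ZEO}. In addition, it lets the constant $\cM$ be prescribed.

\begin{theorem}\label{main}
Assume \eqref{omega} and either \eqref{sub} or \eqref{crit}. Let $T>0$, $b>1$ and $\cM>0$ be arbitrary. There are bounded linear operators $\cL_k$ and a constant $C>0$ such that, for every $y_0\in L^2(0,1)$, the solution of \eqref{sys} satisfies
\[
\|y(t)\|\le C\,e^{-\frac1{\cM}\frac{T}{T-t}}\,\|y_0\|,\qquad 0\le t<T .
\]
In particular, \eqref{sys} is finite-time stabilizable. Moreover, $\|\cL_k(y(\tau_k))\|_\omega$ and $\|\cL_k(y(t_k))\|_\omega$ are at most $Ce^{-b^{k+1}/\cM}\|y_0\|$, so both tend to $0$ as $k\to\infty$.
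\end{theorem}

The proof rests on a spectral inequality, which we also prove. Let $P_s$ be the spectral projection of $-A$ associated with $(-\infty,s^2]$, and let $E_s$ be its range.

\begin{theorem}\label{spec}
Assume \eqref{omega} and either \eqref{sub} or \eqref{crit}. There are $s_0\ge1$ and $K>0$ such that
\[
\|u\|^2\le e^{Ks}\,\|u\|_\omega^2\qquad\text{for all }s\ge s_0\text{ and }u\in E_s .
\]
\end{theorem}

The idea is that, for $u\in E_s$, the mass $\int_0^xu^2$ is an entire function of $\log x$. It equals $\|u\|^2$ at $x=1$, and it is at most $\|u\|_\omega^2$ for $0<x\le a$. One application of the three lines theorem compares these two quantities, and no estimate near the singular point is needed.

\begin{remark}
Several ingredients are borrowed. Inequalities of the type in Theorem \ref{spec} go back to \cite{LR,LZ,JL}. Cancelling the low frequencies and letting the others dissipate is the method of Lebeau and Robbiano \cite{LR}, and the passage from a spectral inequality to finite-time stabilization by impulses is due to \cite{BP}. Analyticity was used in place of Carleman estimates, for uniformly elliptic operators, by Apraiz and Escauriaza \cite[Remark 1]{AE}; see also \cite{LM}. The cosine substitution below is the classical parametrization of Bernstein's ellipses. What this note adds is the use of the mass function in the logarithmic variable, and the resulting short proof for \eqref{sys}.
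\end{remark}

Section \ref{sec2} fixes the setting and proves Theorem \ref{spec}. Section \ref{sec3} constructs the feedback and proves Theorem \ref{main}.

\section{Functional setting}\label{sec2}

Functions in $L^2(0,1)$ are real valued, $\langle\cdot,\cdot\rangle$ is the scalar product, and elements of $L^2(\omega)$ are extended by zero. We take for $A$ the realization constructed by Vancostenoble \cite{V} under \eqref{sub} or \eqref{crit}, which is the one used in \cite{ZEO}. Only two of its properties are needed.
\begin{itemize}
\item[(A1)] $A$ is self-adjoint in $L^2(0,1)$, and $A\le\delta I$ for some $\delta\ge0$.
\item[(A2)] Every $u\in D(A)$ lies in $H^2(\varepsilon,1)$ for all $\varepsilon\in(0,1)$ and satisfies $u(1)=0$.
\end{itemize}
Property (A1) is the well-posedness result of \cite{V}, and (A2) is part of the definition of $D(A)$. The solution of \eqref{sys} is right-continuous and follows the semigroup $e^{tA}$ between impulses.

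Put $s_0=1+\sqrt\delta$. By the spectral theorem, $\|e^{tA}\|\le e^{\delta t}$ for $t\ge0$. For $s\ge s_0$, it also shows that $E_s\subset D(A)$, that $AE_s\subset E_s$, and that
\begin{equation}\label{freq}
\|Au\|\le s^2\|u\|\quad\text{if }u\in E_s,\qquad\qquad
\|e^{tA}v\|\le e^{-s^2t}\|v\|\quad\text{if }P_sv=0,\ t\ge0 .
\end{equation}

\subsection{The spectral inequality}

\begin{lemma}\label{entire}
Let $s\ge s_0$ and $u\in E_s$. The function $w(z)=u(e^{-z})$, $z\ge0$, extends to an entire function. For each $R>0$ there is $K_R>0$, independent of $s$ and $u$, such that $|w(z)|\le e^{K_Rs}\|u\|$ for $|z|\le R$.
\end{lemma}

\begin{proof}
By (A2), the closed graph theorem and \eqref{freq},
\[
\|u\|_{H^2(\varepsilon,1)}\le C_\varepsilon(\|u\|+\|Au\|)\le 2C_\varepsilon s^2\|u\|,\qquad u\in E_s,
\]
with $C_\varepsilon$ independent of $s$. Since $H^2(\varepsilon,1)$ embeds in $C^{1,1/2}([\varepsilon,1])$, the Riesz representation theorem gives a $C^1$ map $W:[0,\infty)\to E_s$ such that
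\[
u(e^{-z})=\langle W(z),u\rangle\quad(u\in E_s),\qquad W(0)=0,\qquad \|W'(0)\|\le cs^2,
\]
with $c$ independent of $s$. In the variable $z=-\log x$, the formula for $A$ reads
\[
w''+(1-\alpha)w'+\mu e^{(\alpha+\beta-2)z}w=e^{(\alpha-2)z}(Au)(e^{-z}).
\]
Here $(Au)(e^{-z})=\langle W(z),Au\rangle=\langle AW(z),u\rangle$. Integrate in $z$ and use that $u\in E_s$ is arbitrary. It follows that $Y=(sW,W')$ solves
\[
Y'=B(z)Y,\qquad
B(z)=\begin{pmatrix}0&s\\[2pt] s^{-1}\big(e^{(\alpha-2)z}A-\mu e^{(\alpha+\beta-2)z}\big)&\alpha-1\end{pmatrix}.
\]
The coefficient $B$ is an entire function whose values are bounded operators on the complexification of $E_s\times E_s$. By \eqref{freq}, $\|B(z)\|\le c_Rs$ for $|z|\le R$, with $c_R$ independent of $s$. The $n$th term of the Picard series for $Y$ is therefore entire and has norm at most $(c_RRs)^n\|Y(0)\|/n!$ on this disc. So $Y$ extends to an entire function, and $\|Y(z)\|\le cs^2e^{c_RRs}$ for $|z|\le R$. As $s\ge1$, the function $w(z)=\langle W(z),u\rangle$ has the required bound.
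\end{proof}

We recall a case of Hadamard's three lines theorem \cite[Theorem 12.8]{R}. If $G$ is entire and bounded on the strip $0\le\operatorname{Im}\zeta\le2r$, then
\begin{equation}\label{three}
|G(ir)|^2\le\sup_{\operatorname{Im}\zeta=0}|G(\zeta)|\ \sup_{\operatorname{Im}\zeta=2r}|G(\zeta)| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{spec}]
Let $u\in E_s$ with $\|u\|=1$, and put $\ell=\log(1/a)$. With $w$ as in Lemma \ref{entire}, consider the entire function
\[
F(z)=1-\int_0^zw(\xi)^2e^{-\xi}\,d\xi .
\]
For real $z\ge0$ it equals $\int_0^{e^{-z}}u^2\,dx$. Hence
\[
F(0)=1,\qquad 0\le F(z)\le\|u\|_\omega^2\quad\text{for real }z\ge\ell,\qquad |F(z)|\le e^{Ks}\quad\text{for }|z|\le9\ell .
\]
The last bound comes from Lemma \ref{entire}, and $K$ is independent of $s$ and $u$.

Let $G(\zeta)=F\big(\ell(2-\cos\zeta)\big)$, and let $r>0$ satisfy $\cosh r=2$. Then $G(ir)=F(0)=1$, and $|G|\le\|u\|_\omega^2$ on the real axis. On the strip $0\le\operatorname{Im}\zeta\le2r$ we have $|\cos\zeta|\le\cosh2r=7$, so $|G|\le e^{Ks}$ there. Now \eqref{three} gives $1\le\|u\|_\omega^2\,e^{Ks}$.
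\end{proof}

\section{Finite-time stabilization}\label{sec3}

A single impulse can cancel all the low frequencies exactly.

\begin{lemma}\label{cancel}
For $s\ge s_0$ there is a linear operator $R_s:L^2(0,1)\to L^2(\omega)$ with $P_sR_s=P_s$ and $\|R_s\|\le e^{Ks}$.
\end{lemma}

\begin{proof}
The operator $Q_su=P_s(\one_\omega u)$ is bounded and self-adjoint on $E_s$. By Theorem \ref{spec}, $\langle Q_su,u\rangle=\|u\|_\omega^2\ge e^{-Ks}\|u\|^2$. So $Q_s$ is invertible and $\|Q_s^{-1}\|\le e^{Ks}$. Take $R_s=\one_\omega Q_s^{-1}P_s$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Put $d=T(b-1)/(2b)$, so that $\tau_k-t_k=t_{k+1}-\tau_k=db^{-k}$, and put $N=K+\delta T+1$. Fix $\eta\ge s_0$ so large that
\begin{equation}\label{eta}
q:=\frac{d\eta^2-N\eta}{b-1}\ \ge\ 2N\eta+\frac b{\cM}.
\end{equation}
Define
\[
s_k=\eta b^k,\qquad \cL_k=-R_{s_k}\,e^{(\tau_k-t_k)A}.
\]
With this feedback,
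\[
y(\tau_k)=(I-R_{s_k})\,e^{(\tau_k-t_k)A}y(t_k),\qquad\text{and so}\qquad P_{s_k}y(\tau_k)=0 .
\]
By \eqref{freq}, $\|y(t)\|\le\|y(\tau_k)\|$ on $[\tau_k,t_{k+1}]$. Since $s_k\ge1$, we have $e^{\delta T}(1+e^{Ks_k})\le e^{Ns_k}$. Therefore
\begin{equation}\label{cost}
\|\cL_k\|\le e^{Ns_k},\qquad \|y(t)\|\le e^{Ns_k}\|y(t_k)\|\quad\text{for }t_k\le t<t_{k+1}.
\end{equation}
Applying \eqref{freq} over the whole of $[\tau_k,t_{k+1}]$ gives
\[
\|y(t_{k+1})\|\le e^{-db^{-k}s_k^2}\|y(\tau_k)\|\le e^{-(d\eta^2-N\eta)b^k}\|y(t_k)\|=e^{-q(b^{k+1}-b^k)}\|y(t_k)\| .
\]
The exponents telescope, so $\|y(t_k)\|\le e^{-q(b^k-1)}\|y_0\|$. For $t_k\le t<t_{k+1}$, we conclude from \eqref{cost} and \eqref{eta} that
\[
\max\big\{\|y(t)\|,\ \|\cL_k(y(t))\|_\omega\big\}\le e^{2N\eta b^k-q(b^k-1)}\|y_0\|\le e^q\,e^{-b^{k+1}/\cM}\|y_0\| .
\]
On this interval $T/(T-t)\le b^{k+1}$, which proves the decay estimate with $C=e^q$. The choices $t=\tau_k$ and $t=t_k$ give the bounds on the feedback. \qed

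\section{Conclusions and possible extensions}

The assumptions \eqref{sub} and \eqref{crit} entered only through (A1) and (A2). Theorems \ref{main} and \ref{spec} therefore hold, with $\omega=(0,a)$, for all real $\alpha,\beta,\mu$ and every realization of $A$ that has these two properties. The weakly and strongly degenerate cases, the critical case and possible negative eigenvalues require no separate treatment.

Condition \eqref{omega} was used once, to bound $F$ by $\|u\|_\omega^2$. A control region away from $0$ would also require an estimate of the mass of $u$ near the singular point. We do not treat that case here, nor the minimal norm problem studied in \cite[Section 4]{ZEO}.

\end{document}
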